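# The Cost of Depth in Noisy Interpolation: Tight Risk of Schatten-p Quasi-Norm Minimization for Matrix and Tensor Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay on a product of $L$ matrices induces the Schatten-$2/L$ quasi-norm. For $L=2$, the smallest-norm model that fits noisy measurements exactly can still recover a low-rank matrix consistently. The theory behind this benign overfitting relies on convexity, and it does not say what happens at greater depth. In this paper we answer that question for Gaussian measurements of a $d_1\times d_2$ matrix with aspect ratio $a=d_2/d_1\ge1$ and $d_2\ll n\ll d_1d_2$ samples. For every $L\ge3$, the excess risk is $\sigma^2\min\{L,\ a/\log(1+a)\}$ up to absolute constants, where $\sigma^2$ is the noise variance. Overfitting is therefore never benign beyond depth two, and its cost grows linearly with depth until it reaches a level set by the shape of the matrix. When $a\to\infty$, we prove that the excess risk converges to exactly $(L-2)\sigma^2$. We also treat CP models of order $D\ge3$ with weight decay. Their excess risk is of order $\sigma^2$ for every shape, and it converges to $(D-2)\sigma^2$ when one mode is much longer than the others.

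## 1 Introduction

Matrix sensing (Recht et al., 2010) is the problem of estimating a low-rank matrix from linear measurements. With the matrix written as a product of $L$ trainable factors, it is a standard model for the effect of depth on generalization (Arora et al., 2019). Among the factorizations that fit the data, vanishing weight decay selects one with the smallest weights. Its product minimizes the Schatten-$2/L$ quasi-norm, so a deeper model has a stronger preference for low rank.

An exact fit to noisy data also fits the noise. This is called *benign* if the excess risk tends to zero, and *tempered* if it stays bounded away from zero and infinity (Mallinar et al., 2022). Benign overfitting has been established for the Euclidean norm (Bartlett et al., 2020), the $\ell_1$ norm (Wang et al., 2022) and broad families of other norms (Koehler et al., 2021; Barzilai & Shamir, 2026; Kur & Pathak, 2026). Zhou et al. (2023) proved it for matrix sensing with $L=2$ when one side of the matrix is much longer than the other. All of these estimators solve convex problems. To our knowledge, it has remained open whether the matrix interpolator is consistent for any $L\ge3$, and how its risk depends on $L$.

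The question also arises for tensors. Weight decay on a CP (CANDECOMP/PARAFAC) model of order $D$ induces a tensor Schatten-$2/D$ quasi-norm (Fan et al., 2023), which is nonconvex as soon as $D\ge3$.

We settle the question for Gaussian measurements through three results.

- For elongated matrices, we find the exact limit of the excess risk and the spectrum of the error. When $n\ll d_1d_2$ the limit is $(L-2)\sigma^2$. Each layer after the second adds one noise variance to the test error.
- For matrices of every shape, we prove upper and lower bounds that match up to absolute constants in both depth and aspect ratio. For square matrices the risk stays of order $\sigma^2$ at every depth.
- For CP models, we prove that overfitting is tempered for every shape, and we find the exact limit for elongated tensors. The components need not be orthogonal.

## 2 Quasi-Norms Induced by Weight Decay

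**Definition 1.** For $0<p\le1$ and a matrix $B$ with singular values $\sigma_i(B)$, let $\|B\|_{S_p}^p=\sum_i\sigma_i(B)^p$. We write $\|B\|_*=\|B\|_{S_1}$.

**Definition 2.** For a tensor $B$, let $\|B\|_{S_p}^p$ be the infimum of $\sum_i|s_i|^p$ over all finite decompositions $B=\sum_is_iT_i$ into rank-one tensors $T_i$ of unit Frobenius norm.

Both quantities come from Euclidean penalties on factors. If every hidden width is at least $\min\{d_1,d_2\}$, then (Shang et al., 2020; Dai et al., 2021)

$$\min_{W_L\cdots W_1=B}\ \frac1L\sum_{l=1}^L\|W_l\|_F^2=\|B\|_{S_{2/L}}^{2/L}.\tag{1}$$

For a tensor of order $D$ and an unrestricted number of components, Theorem 1 of Fan et al. (2023) gives

$$\inf_{B=\sum_ix_i^{(1)}\circ\cdots\circ x_i^{(D)}}\ \frac1D\sum_{i,j}\|x_i^{(j)}\|^{pD}=\|B\|_{S_p}^p.\tag{2}$$

We put $p=2/L$ throughout. Ordinary weight decay on a CP model corresponds to $L=D$.

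Two properties will be used repeatedly. First, $\|\cdot\|_{S_p}^p$ is subadditive. This is immediate for tensors, and for matrices it is due to McCarthy (1967). Second, if $B$ is a sum of $k$ mutually orthogonal rank-one terms, Hölder's inequality gives

$$\|B\|_{S_p}^2\le k^{L-1}\|B\|_F^2.\tag{3}$$

## 3 Noisy Matrix Sensing with Deep Factorization

### 3.1 The minimum-norm interpolator

Let $B^*\in\mathbb R^{d_1\times d_2}$ with $d_1\le d_2$. We observe

$$y_i=\langle A_i,B^*\rangle+\sigma\xi_i,\qquad i=1,\dots,n,\tag{4}$$

where $\sigma>0$, and the $\xi_i$ and the entries of the $A_i$ are independent standard Gaussians. By (1), an interpolating depth-$L$ factorization with the smallest weights computes

$$\hat B\in\operatorname*{argmin}_B\big\{\|B\|_{S_p}:\ \langle A_i,B\rangle=y_i\text{ for all }i\big\}.\tag{5}$$

Its test error is $\sigma^2+R$, where $R=\|\hat B-B^*\|_F^2$ is the excess risk.

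Write $a=d_2/d_1$ and $m=n/d_2$. We fix $L\ge3$ and let $n\to\infty$ with

$$m\to\infty,\qquad\operatorname{rank}(B^*)=o(m),\qquad\frac n{d_1d_2}\to\delta\in[0,1).\tag{6}$$

Thus the samples far outnumber the degrees of freedom of the signal, while interpolation remains possible. No bound on the size of $B^*$ is assumed. All statements hold simultaneously for all minimizers in (5), and "whp" means with probability tending to one.

### 3.2 Excess risk of the interpolator

We begin with elongated matrices.

**Theorem 1.** *Assume (6) and $a\to\infty$. Then, in probability,*

$$\frac R{\sigma^2}\longrightarrow Q_*:=\max\Big\{L-2,\ \frac\delta{1-\delta}\Big\}.$$

*Moreover, fix $\epsilon\in(0,1)$. Then $(1+1/Q_*+o(1))m$ singular values of $\hat B-B^*$ lie within a factor $1\pm\epsilon$ of $\sigma Q_*/\sqrt{(1+Q_*)m}$, and the others contribute $o(\sigma^2)$ to $R$.*

The term $\delta/(1-\delta)$ is the usual descending branch of the double descent curve. The theorem says that this descent stops at $L-2$, however large the model becomes.

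To see where the constant comes from, fit the noise using only $\kappa m$ rows of the matrix. The risk is then $\sigma^2/(\kappa-1)$, and the squared quasi-norm is proportional to $\kappa^{L-1}/(\kappa-1)$. The best choice is $\kappa=(L-1)/(L-2)$. Depth therefore moves the solution toward the interpolation peak at $\kappa=1$.

The next theorem covers all shapes.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every fixed $L\ge3$, under (6) with $\delta=0$, whp*

$$c\,\min\Big\{L,\ \frac a{\log(1+a)}\Big\}\ \le\ \frac R{\sigma^2}\ \le\ C\,\min\Big\{L,\ \frac a{\log(1+a)}\Big\}.$$

The growth with depth stops because the interpolator can also choose its column space. We prove that this freedom avoids the interpolation peak. At rank $n/(d_1+d_2)$, where the number of parameters only just matches the number of equations, there is an asymptotically exact fit to the noise with squared norm $O(\sigma^2a/\log(1+a))$.

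| Model ($\delta=0$) | Shape | $R/\sigma^2$ |
|---|---|---|
| depth $2$ (Zhou et al., 2023) | $a\to\infty$ | $\to0$ |
| depth $L\ge3$ (Theorem 1) | $a\to\infty$ | $\to L-2$ |
| depth $L\ge3$ (Theorem 2) | any $a$ | $\asymp\min\{L,\ a/\log(1+a)\}$ |
| depth $L\ge3$ (Theorem 2) | square | $\asymp1$, uniformly in $L$ |

**Comparison with previous work.** The closest result is that of Zhou et al. (2023), who prove consistency for $L=2$ with $a\to\infty$, $\delta=0$ and bounded signal-to-noise ratio. Our Lemma 1 is an inequality of the type used there and by Koehler et al. (2021). Theorem 1 shows that a single extra layer destroys consistency in the same regime. Chatterji & Long (2023) found that deep linear networks can overfit benignly when shallow ones do, but they study gradient flow on vector inputs, which is a different estimator. Rohde & Tsybakov (2011) analyze Schatten-$p$ penalties large enough to dominate the noise, which excludes interpolation.

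The proof of Theorem 1 matches Gordon's lower bound with an explicit solution, as Vilucchio et al. (2025) do for nonconvex generalized linear models. At finite aspect ratio, these two bounds differ by a factor exponential in $L$, so Theorem 2 needs further tools. One is a second moment argument, related to that of Subag (2023) for random polynomial systems and amplified by concentration as in Frieze (1990). Another is a net and small-ball argument in the manner of Eldar et al. (2012). It needs a covering of the Schatten ball with precise dependence on $p$, whereas the entropy estimates of Hinrichs et al. (2017) hold up to $p$-dependent constants.

## 4 Noisy Tensor Sensing with CP Factorization

### 4.1 The minimum-norm interpolator

Now let $B^*$ and the $A_i$ in (4) be tensors of fixed order $D\ge3$, with sides $d_1\le\dots\le d_D$. Fix $p\in(0,1)$, put $L=2/p$, and define $\hat B$ and $R$ as before, using Definition 2. By (2), $\hat B$ is the CP interpolator with the smallest factor penalty. With $m=n/d_D$, we assume

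$$m\to\infty,\qquad n=o(d_1\cdots d_D),\qquad\|B^*/\sigma\|_{S_p}^p=o(m^{1-p/2}).\tag{7}$$

The last condition holds if $B^*$ has a decomposition with $o(m)$ terms and $\sum_is_i^2=O(\sigma^2)$.

### 4.2 Excess risk of the interpolator

**Theorem 3.** *Assume (7).*

*(a) There are $c,C>0$, depending only on $D$ and $p$, such that whp $c\le R/\sigma^2\le C$.*

*(b) If $d_{D-1}\log n=o(d_D)$, then $R/\sigma^2\to2/p-2$ in probability. For ordinary weight decay the limit is $D-2$.*

CP components can cancel, so their weights are not controlled by the Frobenius norm of their sum. The proof therefore replaces the singular value inequalities of the matrix case with a bound on Gaussian width.

## 5 Conclusion

For minimum-norm interpolation in matrix sensing, benign overfitting ends at depth two. We determined the order of the excess risk for every greater depth and every shape, found its exact limit for elongated matrices, and proved corresponding results for CP tensors. The results concern global minimizers, Gaussian measurements, and a depth that is fixed as $n$ grows. We have not determined the exact constant at finite aspect ratio, or whether gradient descent reaches these minimizers.

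## Appendix A. Proof of the theorems

### A.1 Preparation

By scaling, take $\sigma=1$. Put $\mathcal X(E)=n^{-1/2}(\langle A_i,E\rangle)_{i\le n}$ and $z=\xi/\sqrt n$. Call $\Delta$ a *solution* if $\mathcal X(\Delta)=z$. Then $\hat\Delta=\hat B-B^*$ is a solution and $R=\|\hat\Delta\|_F^2$. Define

$$\mathcal K(\Delta)=m^{1-L}\|\Delta\|_{S_p}^2,\qquad\mathcal K_*=\min_{\mathcal X(\Delta)=z}\mathcal K(\Delta),\qquad f(Q)=\frac{(1+Q)^{L-1}}{Q^{L-2}}.$$

The function $f$ decreases strictly on $(0,L-2]$, increases strictly afterwards, and diverges at $0$ and $\infty$. Also $f(Q)\ge Q$ and $f(L-2)<e(L-1)$. Random $o(1)$ terms tend to zero in probability.

Write $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ for the Gaussian width of $T$. We use the theorem of Gordon (1988) in the following form. If $G$ is a standard Gaussian matrix with $n$ rows and $T$ is a set of unit vectors, then with probability at least $1-2e^{-v^2/2}$,

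$$\big|\|Gx\|-\sqrt n\big|\le w(T)+1+v\quad\text{for all }x\in T.\tag{8}$$

Lemmas 1–5 concern matrices and assume (6). All lemmas are proved in Appendix B.

**Lemma 1.** *There is $\epsilon_n\to0$ such that whp, for all matrices $E$ and all $t\in\mathbb R$,*

$$\Big|\|\mathcal X(E)-tz\|-\sqrt{\|E\|_F^2+t^2}\Big|\le\epsilon_n\sqrt{\|E\|_F^2+t^2}+(1+a^{-1/2})\frac{\|E\|_*}{\sqrt m}.$$

Taking $t=0$ gives

$$\|\mathcal X(E)\|\le2\|E\|_F+2\|E\|_*/\sqrt m.\tag{9}$$

For a matrix $\Delta$, put $x_i=m\,\sigma_i(\Delta)^2$ and $M(\theta)=\frac1m\sum_ix_i^\theta$. Then

$$M(1)=\|\Delta\|_F^2,\qquad M(1/2)=\|\Delta\|_*/\sqrt m,\qquad M(1/L)^L=\mathcal K(\Delta).$$

By Lemma 1 with $t=1$, every solution with $Q=\|\Delta\|_F^2$ satisfies

$$1+Q\le(1+o(1))(1+a^{-1/2})^2M(1/2)^2.\tag{10}$$

Hölder's inequality gives $M(1/2)^{2(L-1)}\le\mathcal K(\Delta)Q^{L-2}$. Hence

$$f(Q)\le(1+o(1))(1+a^{-1/2})^{2(L-1)}\mathcal K(\Delta).\tag{11}$$

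**Lemma 2.** $\mathcal K(\hat\Delta)\le(1+o(1))\mathcal K_*$.

Finally, we construct a solution. Let $k=\min\{d_1,\lceil(1+1/Q_*)m\rceil\}$, so that $k/m\to1+1/Q_*$. Take the solution of smallest Frobenius norm among those supported on the first $k$ rows. Its squared norm is $\xi^\top(GG^\top)^{-1}\xi$, where $G$ is an $n\times kd_2$ standard Gaussian matrix. This has the law of $\chi_n^2/\chi_{kd_2-n+1}^2$ and tends to $Q_*$. By (3) and Lemma 2, for every aspect ratio,

$$\mathcal K(\hat\Delta)\le(1+1/Q_*)^{L-1}Q_*+o(1)=f(Q_*)+o(1).\tag{12}$$

### A.2 Proof of Theorem 1

Since $a\to\infty$, (11) and (12) give $f(R)\le f(Q_*)+o(1)$. By Cauchy–Schwarz, $M(1/2)^2\le(d_1/m)R$ for $\hat\Delta$, so (10) gives $R\ge\delta/(1-\delta)-o(1)$. The unique minimizer of $f$ on $\{Q>0:Q\ge\delta/(1-\delta)\}$ is $Q_*$. Therefore $R\to Q_*$.

For the spectrum, put $\kappa=1+1/Q_*$ and $x_*=Q_*/\kappa$. The limit just proved, (12) and (10) give

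$$M(1)=\kappa x_*+o(1),\quad M(1/L)\le\kappa x_*^{1/L}+o(1),\quad M(1/2)\ge\kappa x_*^{1/2}-o(1).$$

Let $s=L/(2L-2)$ and $F(u)=su^{1/L}+(1-s)u-u^{1/2}$. Then $\frac1m\sum_iF(x_i/x_*)\le o(1)$.

By the weighted AM–GM inequality, $F(u)>0$ for all positive $u\ne1$. Moreover, $F(u)/u$ tends to $\infty$ at zero and to $1-s>0$ at infinity. So $F(u)\ge c_\epsilon u$ whenever $|\sqrt u-1|>\epsilon$. For every $\epsilon$, the singular values outside the stated window thus contribute $o(1)$ to $R$. Applying this with arbitrarily small windows, and using $R\to\kappa x_*$, gives the count $(\kappa+o(1))m$. ∎

### A.3 Proof of Theorem 2

Let $m_0=n/(d_1+d_2)$ and $h(\phi)=-\phi\log\phi-(1-\phi)\log(1-\phi)$. We need three more lemmas, in which $\delta=0$.

**Lemma 3.** *If $a\to a_0<\infty$ and $\phi=1/(1+a_0)$, then $\mathcal K_*\le(m_0/m)^{L-1}\big(2/h(\phi)+o(1)\big)$.*

**Lemma 4.** *There is an absolute constant $C_1$ such that, for fixed $K>0$, whp every solution with $\mathcal K(\Delta)\le(m_0/m)^{L-1}K$ has $\|\Delta\|_F^2\le C_1K$.*

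**Lemma 5.** *There is an absolute constant $C_2\ge2$ with the following property. Fix $q\ge1$, and suppose that $L\ge C_2q$ and $a\ge C_2q\log(2q)$. Then whp no solution has both $\mathcal K(\Delta)\le eL$ and $\|\Delta\|_F^2\le q$.*

Passing to subsequences, we may assume $a\to a_0\in[1,\infty]$. If $a_0=\infty$, the claim follows from Theorem 1. Otherwise put $b=a_0/\log(1+a_0)$. By (12), whp $\mathcal K(\hat\Delta)\le e(L-1)$.

*Upper bound.* We have $h(\phi)\ge\phi\log(1/\phi)\ge1/(2b)$. Lemmas 2, 3 and 4 therefore give $R\le5C_1b$.

If $L\le b$, then $L\le a_0/\log2$, so $(m/m_0)^{L-1}=(1+1/a)^{L-1}\le5$ for large $n$. Lemma 4 with $K=5eL$ gives $R\le5eC_1L$.

*Lower bound.* By (11), whp $R^{-(L-2)}\le f(R)\le4^{L-1}eL$. For $L\ge3$ this implies $R\ge1/(48e)$.

Put $q=\min\{L,b\}/(2C_2)$. If $q<1$, then $R\ge q/(48e)$. If $q\ge1$, note that $2q\le1+a_0$, so $C_2q\log(2q)\le a_0/2$. Lemma 5 then applies and gives $R>q$. ∎

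### A.4 Proof of Theorem 3

Define $\mathcal X$, $z$, $\mathcal K$ and $f$ as before, with $m=n/d_D$. Let $T(K,u)$ be the set of tensors with $\mathcal K(\Delta)\le K$ and $\|\Delta\|_F^2\le u$.

**Lemma 6.** *For fixed $K,u>0$,*

$$\limsup\frac{w(T(K,u))}{\sqrt n}\le\Gamma\,(Ku^{L-2})^{1/(2L-2)},$$

*where $\Gamma$ depends only on $D$. If $d_{D-1}\log n=o(d_D)$, one can take $\Gamma=1$.*

Repeat the construction before (12) with $k=\lceil m(L-1)/(L-2)\rceil$ fibers along the last mode in place of rows. These fibers are orthogonal rank-one tensors, so $\mathcal K_*\le f(L-2)+o(1)$. Subadditivity gives $\mathcal K(\hat\Delta)^{1/L}\le\mathcal K_*^{1/L}+2\mathcal K(B^*)^{1/L}$. By (7), it follows that $\mathcal K(\hat\Delta)\le f(L-2)+o(1)$.

Fix $K>f(L-2)$ and $0\le u_1<u_2\le1$. Suppose a solution has $\mathcal K(\Delta)\le K$ and $u:=Q/(1+Q)\in[u_1,u_2]$, where $Q=\|\Delta\|_F^2$. Then $(\Delta,-1)/\sqrt{1+Q}$ is a unit vector in the kernel of the standard Gaussian matrix $\sqrt n\,[\mathcal X,z]$. Its first component lies in $T(K(1-u_1),u_2)$. By (8) with $v=n^{1/4}$ and Lemma 6, whp there is no such vector if

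$$\Gamma^{2L-2}K(1-u_1)u_2^{L-2}<1.$$

Apply this to the intervals of a finite partition of $[0,1]$. Then let the mesh tend to zero and $K\downarrow f(L-2)$. Since $(1-u)u^{L-2}=1/f(Q)$, we obtain

$$f(R)\le\Gamma^{2L-2}f(L-2)+o(1).$$

Both parts follow from the shape of $f$. ∎

## Appendix B. Proof of the lemmas

### B.1 Proof of Lemma 1

Let $T_j$ be the set of unit vectors $(E,-t)$ with $(\sqrt{d_1}+\sqrt{d_2})\|E\|_*\le j$. A standard Gaussian $d_1\times d_2$ matrix has expected operator norm at most $\sqrt{d_1}+\sqrt{d_2}$, so $w(T_j)\le j+1$.

The sets $T_1,\dots,T_{2d_2}$ cover the sphere, and $d_2\le n$. Apply (8) to $\sqrt n\,[\mathcal X,z]$ on each set with $v=n^{1/4}$, and take a union bound. For each unit vector, use the smallest $j$ with the vector in $T_j$. This gives the claim with $\epsilon_n=(3+n^{1/4})/\sqrt n$, and homogeneity extends it to all $(E,t)$. ∎

### B.2 Proof of Lemma 2

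Let $r=\operatorname{rank}(B^*)$, and let $P,P'$ project onto its column and row spaces. As in Recht et al. (2010), put $\Delta_1=(I-P)\hat\Delta(I-P')$ and $\Delta_0=\hat\Delta-\Delta_1$. Then $\operatorname{rank}(\Delta_0)\le2r$ and $\|\Delta_0\|_F\le\|\hat\Delta\|_F$.

The nonzero singular values of $B^*+\Delta_1$ are those of its two summands. Using subadditivity twice,

$$\|\hat B\|_{S_p}^p\ge\|B^*\|_{S_p}^p+\|\hat\Delta\|_{S_p}^p-2\|\Delta_0\|_{S_p}^p.$$

By optimality, $\|\hat B\|_{S_p}^p\le\|B^*\|_{S_p}^p+\|\Delta\|_{S_p}^p$ for every solution $\Delta$. Hence

$$\mathcal K(\hat\Delta)^{1/L}\le\mathcal K_*^{1/L}+2\mathcal K(\Delta_0)^{1/L}.$$

By (3), $\mathcal K(\Delta_0)\le(2r/m)^{L-1}R$. By (11), $R\le f(R)=O(\mathcal K(\hat\Delta))$. Since $r=o(m)$, the last term can be absorbed into the left side. ∎

### B.3 Proof of Lemma 3

Condition on $z$. Since $\|z\|\to1$, we may rescale and assume $\|z\|=1$. Put $Q=2/h(\phi)$ and $k=\lceil m_0\rceil$. Then $k=o(d_1)$, $kd_1/n\to\phi$ and $kd_2/n\to1-\phi$.

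Consider the matrices $B=\sqrt{Q/k}\,UV^\top$, where $U\in\mathbb R^{d_1\times k}$ and $V\in\mathbb R^{d_2\times k}$ have orthonormal columns. Let $F=\min_B\|\mathcal X(B)-z\|$. We first show that $F\to0$.

*Step 1: overlaps.* Draw $U,V,U',V'$ independently and uniformly, and put

$$\alpha=\|U^\top U'\|_F/\sqrt k,\qquad\beta=\|V^\top V'\|_F/\sqrt k.$$

These variables are independent, and $|\langle B,B'\rangle|\le Q\alpha\beta$.

The matrix $T=U^\top U'$ has density proportional to $\det(I-T^\top T)^{(d_1-2k-1)/2}$ on $\{\|T\|_{op}\le1\}$ (Eaton, 1989, Chapter 7). By AM–GM, the determinant is at most $(1-\alpha^2)^k$. Comparing with the mass of $\{\|T\|_{op}\le\epsilon\}$ for $\epsilon=k/d_1$, we get, for fixed $s\in[0,1)$,

$$\mathbb P(\alpha\ge s)\le\epsilon^{-k^2}\Big(\frac{1-s^2}{1-\epsilon^2}\Big)^{k(d_1-2k-1)/2}=(1-s^2)^{\phi n/2}e^{o(n)}.\tag{13}$$

The same bound holds for $\beta$, with $1-\phi$ in place of $\phi$.

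*Step 2: a scalar inequality.* Let $\psi(\rho)=h(\phi)\rho-\log(1-\rho^2)$. We claim that for $s,t\in[0,1)$,

$$\psi(st)+\phi\log(1-s^2)+(1-\phi)\log(1-t^2)\le0.\tag{14}$$

This is clear if $\rho=st$ is zero. Otherwise put $\lambda=\frac{s(1-t^2)}{t(1-s^2)}$. Then

$$\begin{aligned}\phi\log\frac{1-\rho^2}{1-s^2}+(1-\phi)\log\frac{1-\rho^2}{1-t^2}&=\phi\log(1+\rho\lambda)+(1-\phi)\log(1+\rho/\lambda)\\&\ge\rho\big[\phi\log(1+\lambda)+(1-\phi)\log(1+1/\lambda)\big]\\&\ge\rho\,h(\phi).\end{aligned}$$

The first inequality is concavity of the logarithm. The second is Gibbs' inequality, since $\frac1{1+\lambda}+\frac1{1+1/\lambda}=1$. This proves (14).

*Step 3: the second moment.* Fix $\eta>0$ and put $S=Q+\eta^2$. Let $\varphi_v$ be the density of $N(0,vI_n/n)$, and let

$$Z=\mathbb E_B\,\varphi_{\eta^2}(z-\mathcal X(B)).$$

Averaging over $\mathcal X$ gives $\mathbb EZ=\varphi_S(z)$. Likewise, $\mathbb EZ^2$ is the average over $B,B'$ of the density at $(z,z)$ of two $N(0,SI_n/n)$ vectors with correlation $\rho=\langle B,B'\rangle/S$. Since $2/S\le h(\phi)$,

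$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big[(1-\rho^2)^{-n/2}\exp\frac{n\rho}{S(1+\rho)}\Big]\le\mathbb E\exp\Big(\frac n2\psi\big(\tfrac QS\alpha\beta\big)\Big).$$

The function $\psi$ is increasing on $[0,1)$ and Lipschitz on $[0,Q/S]$. Split the range of $(\alpha,\beta)$ into $N^2$ equal squares, and apply (13) and (14) at the lower left corner of each. The ratio is at most $N^2\exp(O(n/N)+o(n))$. As $N$ is arbitrary, the ratio is $e^{o(n)}$.

By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-o(n)}$. We always have $Z\le(n/(2\pi\eta^2))^{n/2}e^{-nF^2/(2\eta^2)}$. Since $S>2$, for large $n$ this event implies

$$F^2\le\eta^2\big(1+\log(S/\eta^2)\big)=:r_\eta^2.$$

Now $F$ is $\sqrt{Q/n}$-Lipschitz in the entries of the $A_i$, so $\mathbb P(F\le\mathbb EF-v)\le e^{-nv^2/(2Q)}$. It follows that $\limsup\mathbb EF\le r_\eta$. Letting $\eta\to0$ gives $\mathbb EF\to0$.

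*Step 4: an exact fit.* Let $B$ attain $F$. The restriction of $\mathcal X$ to the first $\lceil2m\rceil$ rows has at least $2n$ columns. Its $n$th singular value is therefore at least $\sqrt2-1-o(1)$. So whp there is a matrix $E$ supported on those rows with $\mathcal X(E)=z-\mathcal X(B)$ and $\|E\|_F\le3F$.

By (3), $\mathcal K(E)=o(1)$ and $\mathcal K(B)\le(k/m)^{L-1}Q$. The matrix $B+E$ is a solution, and $\mathcal K^{1/L}$ is subadditive. ∎

### B.4 Proof of Lemma 4

Put $\eta=\sqrt K\,e^{-L/2}$ and $\tau=\eta/\sqrt{m_0}$. Each matrix satisfying the bound on $\mathcal K$ has a singular value decomposition

$$\Delta=\tau\sum_it_iu_iv_i^\top,\qquad\sum_it_i^p\le em_0.$$

Fix one such decomposition for each matrix. Let $k\le em_0$ be the number of $t_i\ge1$.

Give $\Delta$ a label consisting of $k$, the integers $\ell_i=\lceil t_i\rceil$ for $i\le k$, and the nearest points to $u_i$ and $v_i$ in fixed $(1/\ell_i)$-nets of the two unit spheres. These nets can be taken of sizes at most $(3\ell_i)^{d_1}$ and $(3\ell_i)^{d_2}$.

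*Number of labels.* There are $\exp(O(m_0\log m_0))=e^{o(n)}$ possible sequences $(\ell_i)$. Since $\log t\le t^p/(ep)$, each of them satisfies

$$\sum_{i\le k}\log(3\ell_i)\le k\log6+\sum_{i\le k}\log t_i\le m_0(e\log6+L/2).$$

As $m_0(d_1+d_2)=n$, there are at most $e^{n(5+L/2)}$ labels for large $n$.

*Matrices with the same label.* Let $\Delta$ and $\tilde\Delta$ share a label. For $i\le k$,

$$t_iu_iv_i^\top-\tilde t_i\tilde u_i\tilde v_i^\top=(t_i-\tilde t_i)u_iv_i^\top+\tilde t_i(u_i-\tilde u_i)v_i^\top+\tilde t_i\tilde u_i(v_i-\tilde v_i)^\top.$$

The three terms have norms at most $1$, $2$ and $2$. Terms of the same type with different $i$ are orthogonal. For $i>k$, we use $\sum t_i^2\le\sum t_i\le em_0$, and the same for $\tilde t_i$. Altogether,

$$\|\Delta-\tilde\Delta\|_F\le7\sqrt e\,\eta,\qquad\|\Delta-\tilde\Delta\|_*\le7e\sqrt{m_0}\,\eta.$$

By (9) and $m_0\le m$, we get $\|\mathcal X(\Delta-\tilde\Delta)\|\le62\eta$.

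*Union bound.* For each label carried by some matrix of squared norm above $C_1K$, fix one such matrix $\tilde\Delta$. If the lemma fails and (9) holds, then $\|\mathcal X(\tilde\Delta)-z\|\le62\eta$ for one of them.

The vector $\mathcal X(\tilde\Delta)$ is independent of $z$ and has density at most $(n/(2\pi C_1K))^{n/2}$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. The total probability is thus at most

$$e^{n(5+L/2)}\Big(\frac{62\sqrt e\,\eta}{\sqrt{C_1K}}\Big)^n=\Big(\frac{62e^{11/2}}{\sqrt{C_1}}\Big)^n.$$

The depth has cancelled, so a large absolute constant $C_1$ suffices. ∎

### B.5 Proof of Lemma 5

Put

$$\theta=\frac1{9eq},\qquad t=\frac\theta{100},\qquad\nu=eL2^{-L},\qquad\epsilon=\frac1{10}\sqrt{t/q}.$$

If $C_2$ is a large enough absolute constant, the hypotheses imply

$$\frac1L\le\theta,\qquad(eL/q)^{1/L}\le e^{\theta/2},\qquad7\sqrt\nu\le\frac{\sqrt t}2,\qquad\frac2a\log\frac3\epsilon\le\frac t2.\tag{15}$$

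The second inequality, for instance, reads $\log(eu)/u\le1/(18e)$ with $u=L/q\ge C_2$.

Suppose that (9) holds and that $\Delta$ is a solution with $M(1/L)^L\le eL$ and $M(1)\le q$.

*Step 1: discretization.* Let $k$ be the number of $x_i\ge\nu$. Then $k\le m(eL/\nu)^{1/L}=2m$. Write $\Delta=UW+E$, where $U$ holds the first $k$ left singular vectors and the rows $w_i$ of $W$ satisfy $\|w_i\|^2=x_i/m$.

The remaining singular values give $\|E\|_F^2\le2\nu$ and $\|E\|_*/\sqrt m\le2\sqrt\nu$. By (9), $\|\mathcal X(E)\|\le7\sqrt\nu$.

The $d_1\times k$ matrices with orthonormal columns have an $\epsilon$-net in operator norm of size at most $(3/\epsilon)^{kd_1}$. Since $kd_1\le2n/a$, this size is at most $e^{tn/2}$ by (15). Let $U'$ be the net point nearest to $U$. By (9), $\|\mathcal X((U-U')W)\|\le5\epsilon\sqrt q=\sqrt t/2$. Thus

$$\|z-\mathcal X(U'W)\|^2\le t.$$

For $i\le k$, let $\lambda_i$ be the largest integer power of two not exceeding $x_i$. Then $\sum_i\|w_i\|^2/\lambda_i\le2k/m\le4$. Since $\nu\le x_i\le qm$, there are $e^{o(n)}$ possible sequences $\lambda$.

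For fixed $U'$, we have $\mathcal X(U'W)=\sum_iX_iw_i$, where the $X_i$ are independent $n\times d_2$ matrices with independent $N(0,1/n)$ entries. Put $\Sigma=\sum_i\lambda_iX_iX_i^\top$. The variational formula for ridge regression gives

$$z^\top(\Sigma+tI)^{-1}z\le\sum_i\frac{\|w_i\|^2}{\lambda_i}+\frac{\|z-\sum_iX_iw_i\|^2}t\le5.\tag{16}$$

It remains to show that, for each fixed pair $(U',\lambda)$ that can arise from a matrix with the two assumed bounds, (16) has probability at most $2e^{-tn}$. A union bound over the $e^{tn/2+o(n)}$ pairs then finishes the proof.

*Step 2: effective dimension.* Write $\theta=s/L+(1-s)$ with $s\in[0,1]$. By Hölder's inequality and (15),

$$M(\theta)\le(eL)^{s/L}q^{1-s}=(eL/q)^{s/L}q^\theta\le e^{\theta/2}q^\theta.$$

Weighted AM–GM gives $1+y\ge\theta^{-\theta}y^{1-\theta}$, and so $y/(1+y)\le(\theta y)^\theta$ for $y\ge0$. Consequently,

$$\frac1m\sum_i\frac{9\lambda_i}{1+9\lambda_i}\le(9\theta)^\theta M(\theta)\le e^{-\theta/2}\le1-25t.\tag{17}$$

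*Step 3: the resolvent.* Let $g=\frac1n\operatorname{tr}(\Sigma+2tI)^{-1}$. Write $\Sigma=\sum_j\mu_jc_jc_j^\top$, where the $c_j$ are the columns of the $X_i$. Each $\lambda_i$ occurs $d_2$ times among the $\mu_j$. The Sherman–Morrison formula gives

$$1-2tg=\frac1n\sum_j\frac{\mu_jr_j}{1+\mu_jr_j},\qquad r_j=c_j^\top(\Sigma-\mu_jc_jc_j^\top+2tI)^{-1}c_j.$$

By independence and eigenvalue interlacing, $\mathbb Er_j\le\mathbb Eg+1/(2tn)$. If $\mathbb Eg\le8$, then $\mathbb Er_j\le9$ for large $n$. Jensen's inequality and (17) would then give $1-16t\le1-25t$, which is false. Hence $\mathbb Eg>8$.

Next, $g$ is the average of $1/(s^2+2t)$ over the $n$ singular values $s$ of $[\sqrt{\lambda_1}X_1,\dots,\sqrt{\lambda_k}X_k]$, padded with zeros. This scalar function is $t^{-3/2}$-Lipschitz. The vector of singular values is $1$-Lipschitz in the Frobenius norm, and $\lambda_i\le qm$. So $g$ is Lipschitz in the underlying standard Gaussians with constant $t^{-3/2}\sqrt{qm}/n$. Since $d_2\to\infty$, for large $n$ we have

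$$\mathbb P(g<7)\le\exp\big(-t^3nd_2/(2q)\big)\le e^{-tn}.$$

*Step 4: the noise.* Condition on $\mathcal X$ with $g\ge7$. From $\log(1+y)\ge y/(1+y)$,

$$\log\det\big(I+t(\Sigma+tI)^{-1}\big)\ge tng\ge7tn.$$

By Markov's inequality, the conditional probability of (16) is at most

$$e^{5tn/2}\,\mathbb E_\xi\,e^{-\frac t2\xi^\top(\Sigma+tI)^{-1}\xi}=e^{5tn/2}\det\big(I+t(\Sigma+tI)^{-1}\big)^{-1/2}\le e^{-tn}.$$

Together with Step 3, this gives the required bound $2e^{-tn}$. ∎

### B.6 Proof of Lemma 6

Below, $C_D$ denotes constants depending only on $D$, and $G$ is a standard Gaussian tensor.

*Step 1: low-rank tensors.* We claim that the unit-norm tensors of rank at most $k$ have width at most $C_D\sqrt{kd_D}$.

For a tensor $H$ of rank at most $k$, the value $\langle A,H\rangle$ is a polynomial of degree $D$ in at most $kDd_D$ parameters. The halfspaces $\{A:\langle A,H\rangle\ge0\}$ therefore have VC dimension $V\le C_Dkd_D$ (Anthony & Bartlett, 1999, Theorem 8.3). A class of VC dimension $V$ has $\epsilon$-packing number at most $(C/\epsilon)^{V}$ in $L_1$ of any probability measure (Haussler, 1995).

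Under the Gaussian measure, the $L_1$ distance between the halfspaces of unit tensors $H,H'$ is their angle divided by $\pi$. This is at least $\|H-H'\|_F/\pi$. Dudley's entropy integral now gives the claim.

*Step 2: truncation.* Enlarging $K$ by an arbitrarily small amount, write each $\Delta\in T(K,u)$ as $\sum_is_iT_i$ with $s_1\ge s_2\ge\dots\ge0$ and $\sum_is_i^p\le K^{p/2}m^{1-p/2}$.

Fix $J>0$, and put $k=\lceil Jm\rceil$ and $b=\sqrt KJ^{1-L/2}$. Then

$$\Lambda:=\sum_{i>k}s_i\le k^{1-1/p}\Big(\sum_is_i^p\Big)^{1/p}\le b\sqrt m.$$

We now use Maurey's sampling argument. Draw $k'$ tail terms independently with probabilities $s_i/\Lambda$, and give each the weight $\Lambda/k'$. The expected squared distance of their sum from the tail is at most $\Lambda^2/k'$.

Hence $\Delta=H+E$, where $H$ consists of the first $k$ terms and $k'$ sampled terms, and $\|E\|_F\le b\sqrt{m/k'}$. The tensor $E$ is a combination of unit rank-one tensors with total absolute weight at most $2b\sqrt m$. By Step 1 for rank one, it contributes at most $C_Db\sqrt n$ to the width.

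*Step 3: general shapes.* Take $k'=k$. Then $H$ has rank at most $2k$ and norm at most $\sqrt u+b/\sqrt J$. Step 1 gives

$$w(T(K,u))\le C_D\sqrt n\,(\sqrt{Ju}+b)$$

for large $n$. The choice $J=(K/u)^{1/(L-1)}$ proves the first claim.

*Step 4: elongated shapes.* Take $k'=\lceil m\rceil$. Unfold $H$ along its last mode as $H=\sum_ic_iw_i^\top$, where each $c_i$ is a vectorized unit rank-one tensor of order $D-1$. Then

$$\sum_i\|w_i\|^p\le P:=(K^{p/2}+2b^p)m^{1-p/2},\qquad\|H\|_F\le\sqrt u+b.$$

Round the unit factors of each $c_i$ to $n^{-\gamma}$-nets, and shrink each $\|w_i\|$ to the nearest smaller multiple of $n^{-\gamma}$. Here $\gamma$ is a large constant depending on $p$. This changes $H$ by rank-one terms of total weight $o(1)$, which contribute $o(\sqrt n)$ to the width. After rounding, $\|H\|_F\le\rho:=\sqrt u+2b$.

Group the rounded tensors into classes according to the values of $c_i$ and $r_i=\|w_i\|$, dropping zero terms. The number of classes is $\exp(O(md_{D-1}\log n))=e^{o(n)}$.

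Fix a class. Put $\Sigma=\sum_ir_i^{2-p}c_ic_i^\top$ and $\alpha=1/(L-1)$, so that $(2-p)\alpha=p$. Subadditivity of $\|\cdot\|_{S_\alpha}^\alpha$ gives $\operatorname{tr}\Sigma^\alpha\le P$.

We can write $H=YZ$, where $Y$ has columns $r_i^{1-p/2}c_i$ and $Z$ has rows $r_i^{p/2-1}w_i^\top$. Since $YY^\top=\Sigma$, we have $\|\Sigma^{-1/2}H\|_F^2\le\|Z\|_F^2\le P$. Negative powers are taken on the range of $\Sigma$. By Cauchy–Schwarz, and then Hölder's inequality in the eigenbasis of $\Sigma$,

$$\langle G,H\rangle\le\|\Sigma^{\alpha/2}G\|_F\,\|\Sigma^{-\alpha/2}H\|_F\le\|\Sigma^{\alpha/2}G\|_F\,P^{\alpha/2}\rho^{1-\alpha}.$$

As $\mathbb E\|\Sigma^{\alpha/2}G\|_F^2=d_D\operatorname{tr}\Sigma^\alpha$, the class has width at most

$$\sqrt{d_D}\,P^{(1+\alpha)/2}\rho^{1-\alpha}=\sqrt n\,\big(K^{1/L}+2b^p\big)^{L/(2L-2)}\rho^{(L-2)/(L-1)}.$$

The supremum over each class is $\rho$-Lipschitz in $G$. Taking the maximum over $e^{o(n)}$ classes therefore adds only $o(\sqrt n)$. Finally let $J\to\infty$, so that $b\to0$. This proves the claim with $\Gamma=1$. ∎
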